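# The price of additivity in nonlinear principal component analysis for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear additive functional principal component analysis (NAFPCA) summarizes $p$ random functions using the sum of $p$ kernels instead of their product. We determine what this choice costs. The loss of a summary is the largest mean squared error with which it predicts a unit-norm function in the product-kernel space, which contains interactions of all orders. For continuous nonnegative kernels with unit diagonal and any distribution, the first $d$ additive scores have loss at most $5p\lambda_{d+1}$, where $\lambda_{d+1}$ is the next additive eigenvalue. For Gaussian kernels with fixed bandwidths on infinite-dimensional spaces, the worst-case population loss has exact order $\min(1,p^2/d)$, against $1/d$ for the product kernel. The deficit is essentially one-dimensional. After the leading product-kernel eigenvalue is removed, the partial sums of the others are at most six times those of the additive eigenvalues. Moreover, if the $p$ kernels are bounded below by a positive constant on the support, appending one reconstruction error to the scores replaces the factor $p$ by a polylogarithm of $1/\lambda_{d+1}$.

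*AMS subject classifications:* 46E22, 62H25, 62R10.

*Keywords:* Additive kernel; Functional data analysis; Lower bound; Nonlinear dimension reduction; Reproducing kernel Hilbert space.

## 1. Introduction

Many studies record several curves on each subject, such as the channels of an electroencephalogram or the readings of a bank of sensors. The analysis usually starts by replacing the curves with a few scores. Whatever the scores omit is unavailable to every later step.

Principal component analysis (PCA) selects the linear scores of greatest variance. Functional PCA [11] does this for curves, and kernel PCA [12] maximizes the variance over the unit ball of a reproducing kernel Hilbert space (RKHS). Song and Li [13] combined the two for a vector $X=(X^1,\dots,X^p)$ of random functions. Given kernels $\kappa_j$ with RKHSs $\mathfrak M_j$, their NAFPCA solves

$$\text{maximize}\quad \operatorname{var}\{\phi_1(X^1)+\dots+\phi_p(X^p)\}\quad\text{subject to}\quad\sum_j\|\phi_j\|_{\mathfrak M_j}^2=1.$$

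The unrestricted alternative is kernel PCA with the product kernel $\prod_j\kappa_j$, which they avoid because of the curse of dimensionality. Their Model III-2 examines a non-additive response by simulation, but their theory does not say what additivity gives up.

Additive principal components were introduced in [4] and kernelized in [14], mainly to study the smallest components. Existing comparisons between versions of kernel PCA concern limiting regimes. El Karoui [5] showed, under high-dimensional models, that distance-kernel matrices behave like linear ones, apart from a multiple of the identity and low-rank terms involving the norms of the observations. Alvarez [1] studies the convergence of Gaussian kernel PCA to linear PCA for wide bandwidths. Matrix inequalities such as those in [3,10] bound the eigenvalues of an entrywise product through the separate factors. We know of no earlier sharp, distribution-free comparison between the additive and product versions of kernel PCA.

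In this paper we give such a comparison. Let $\tau\in[1,p]$ bound the sum of the additive eigenvalues. For Gaussian kernels with fixed bandwidths on infinite-dimensional spaces, the worst-case population loss of $d$ scores has order

$$\min(1,p\tau/d)\ \text{ for NAFPCA},\qquad 1/d\ \text{ for the product kernel}.$$

With no restriction on the distribution, the price of additivity is therefore a factor of order $p^2$ in the number of scores. We also identify what is missed. If the kernels are at least $1/4$ on the support, $d\ge2\tau$ and $\log M\le d/(2\tau)$, then the best additional statistic with $M$ values leaves a worst-case loss of order

$$\frac\tau d+\frac1{M^2}\min\Big(1,\frac{p\tau}d\Big),$$

up to a power of $\log(d/\tau)$. The factor $M^{-2}$ is the error of rounding a single real number, and a reconstruction error serves as that number.

Section 2 gives the upper bound and compares the two spectra. Section 3 constructs the lower bounds. Section 4 develops the additional score, Section 5 treats estimated scores, and Section 6 concludes.

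## 2. Population-level development

### 2.1. Additive and product spaces

Let $X^j$ be a random element of a separable Hilbert space $\mathscr H_j$, with support $\mathcal X_j$, and put $\mathcal X=\prod_j\mathcal X_j$. The joint distribution $P$ is arbitrary. We make the following assumption throughout.

**Assumption 1.** Each $\kappa_j$ is a continuous positive definite kernel with $\kappa_j(a,a)=1$ and $\kappa_j(a,b)\ge0$.

This holds for the Gaussian kernels $\exp(-\gamma_j\|a-b\|^2)$ used in [13]. Write $\Phi_j(x)=\kappa_j(\cdot,x^j)$ and

$$\Phi=\oplus_j\Phi_j\in\mathfrak M=\oplus_j\mathfrak M_j,\qquad \Phi^\otimes=\otimes_j\Phi_j\in\mathfrak M^\otimes=\otimes_j\mathfrak M_j .$$

An omitted argument is $X$. For $\phi\in\mathfrak M$, put $\phi(x)=\langle\phi,\Phi(x)\rangle$. The space $\mathfrak M^\otimes$ is the RKHS of $\kappa=\prod_j\kappa_j$.

Let $\Sigma$ and $\Sigma^\otimes$ be the covariance operators of $\Phi$ and $\Phi^\otimes$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\nu_1\ge\nu_2\ge\cdots$. Their traces are at most $p$ and $1$. The NAFPCA scores are

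$$S_d=S_d(X)=(\phi^{(1)}(X),\dots,\phi^{(d)}(X)),$$

where the $\phi^{(k)}$ are orthonormal eigenfunctions of $\Sigma$. Ties may be broken in any way, and finite sequences are padded with zeros.

**Definition 1.** The loss and the additive loss of a statistic $T=T(X)$ are

$$L(T)=\sup_{\|f\|_{\mathfrak M^\otimes}\le1}E\operatorname{var}\{f(X)\mid T\},\qquad A(T)=\sup_{\|\phi\|_{\mathfrak M}\le1}E\operatorname{var}\{\phi(X)\mid T\}.$$

Conditional variances of RKHS functions are also the criterion in kernel dimension reduction [6]. They allow any nonlinear rule to be applied to the scores. Clearly $L(T)\le1$, and linear prediction gives

$$A(S_d)\le\lambda_{d+1}\le\operatorname{tr}(\Sigma)/d. \tag{1}$$

Likewise, the first $d$ product-kernel scores have loss at most $\nu_{d+1}\le1/d$.

### 2.2. Two lemmas

All random elements in this subsection are bounded functions of $X$ with values in separable Hilbert spaces. A prime denotes the same function of an independent copy $X'$.

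Let $[Y]_d^2$ be the sum of the $d$ largest eigenvalues of $E(Y\otimes Y)$, and put $[Y]=[Y]_1$. The map $h\mapsto E(hY)$ on $L_2(P)$ has the same nonzero singular values as its adjoint. Hence

$$[Y]_d^2=\sup\sum_{k}\|E(h_kY)\|^2,$$

where the supremum is over orthonormal systems with at most $d$ members. Thus $[\cdot]_d$ is a seminorm, depends only on $\langle Y,Y'\rangle$, and does not increase under a fixed orthogonal projection. Also $A(T)=[\Phi-E(\Phi\mid T)]^2$ and

$$L(T)=[\Phi^\otimes-E(\Phi^\otimes\mid T)]^2=\sup\{\|E(h\Phi^\otimes)\|^2:Eh^2\le1,\ E(h\mid T)=0\}. \tag{2}$$

Part (a) of the next lemma is a version of the Schur product inequality of Bapat and Sunder [3].

**Lemma 1.** *(a) If $\|W\|\le w$, then $[Y\otimes W]_d\le w[Y]_d$.*

*(b) If $\sum_j\|W_j\|^2\le w^2$, then*

$$[\oplus_j(Y_j\otimes W_j)]_d\le w[\oplus_jY_j]_d,\qquad[\oplus_j(Y_j\otimes W_j)]\le w\max_j[Y_j].$$

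**Proof of Lemma 1.** Take $w=1$. Let $w_i$ be the coordinates of $W$ in an orthonormal basis, and define $G$ by $\langle h,Gh\rangle=\|E(hY)\|^2$. Then

$$\sum_k\|E(h_kY\otimes W)\|^2=\sum_{k,i}\|E(h_kw_iY)\|^2=\operatorname{tr}(GH),\qquad H=\sum_{k,i}(h_kw_i)\otimes(h_kw_i).$$

Bessel's inequality gives $0\le H\le I$, and $\operatorname{tr}H\le d$. So $\operatorname{tr}(GH)\le[Y]_d^2$, proving (a).

The element in (b) is a fixed orthogonal projection of $(\oplus Y_j)\otimes(\oplus W_j)$, which gives the first inequality. The coordinate expansion also gives $\|E(hY_j\otimes W_j)\|^2\le[Y_j]^2E(h^2\|W_j\|^2)$. Summing over $j$ gives the second. □

Let $\mathcal C_j$ be the closed convex hull of $\{\kappa_j(\cdot,a):a\in\mathcal X_j\}$. Inner products between its members lie in $[0,1]$. For random $Z_j\in\mathcal C_j$ and $V_j\in\mathfrak M_j$, write $Z_{-j}=\otimes_{l\ne j}Z_l$ and

$$D(Z,V)=\sum_jZ_1\otimes\dots\otimes Z_{j-1}\otimes V_j\otimes Z_{j+1}\otimes\dots\otimes Z_p .$$

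This is the derivative of the tensor product at $Z$ in the direction $V$.

**Lemma 2.** *Put $z_j=\langle Z_j,Z_j'\rangle$ and $a_j=\langle V_j,Z_j'\rangle$. There is a function $\omega=\omega(z)\in[0,1]$ with $\omega\sum_j(1-z_j)\le3/2$ such that*

$$[D(Z,V)]^2\le[\oplus_j(V_j\otimes Z_{-j})]^2+\operatorname{ess\,sup}E\Big\{\omega\Big(\sum_ja_j\Big)^2+3\sum_ja_j^2\ \Big|\ X'\Big\}.$$

**Proof of Lemma 2.** Let $Eh^2=1$, $\alpha_j=h'a_j$ and $\beta_j=h\langle Z_j,V_j'\rangle$. Expanding the inner product gives

$$\|E\{hD(Z,V)\}\|^2=\sum_j\|E(hV_j\otimes Z_{-j})\|^2+E\,\Gamma(z),\qquad \Gamma(z)=\sum_{j\ne k}\alpha_j\beta_k\prod_{l\ne j,k}z_l .$$

The first sum is bounded by the first term in the lemma.

Fix $\alpha,\beta,z$. Since $\Gamma$ is affine in each coordinate, $\Gamma(z)=E_\xi\Gamma(\xi)$ for independent Bernoulli variables $\xi_l$ with means $z_l$. Let $N$ count the zeros of $\xi$, and put $s_\alpha=\sum_j\alpha_j$. Then

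$$\Gamma(\xi)=\begin{cases}s_\alpha s_\beta-\sum_j\alpha_j\beta_j,&N=0,\\ \alpha_is_\beta+\beta_is_\alpha-2\alpha_i\beta_i,&N=1,\ \xi_i=0,\\ \alpha_i\beta_l+\alpha_l\beta_i,&N=2,\ \xi_i=\xi_l=0,\\0,&N\ge3.\end{cases}$$

Set $\omega=P_\xi(N\le1)$ and $m(\alpha)=\omega s_\alpha^2+3\sum_j\alpha_j^2$. Applying $|uv|\le(u^2+v^2)/2$ to each product yields $\Gamma(z)\le\{m(\alpha)+m(\beta)\}/2$.

Exchanging $X$ and $X'$ exchanges $\alpha$ and $\beta$ and preserves $z$. Therefore $E\Gamma(z)\le E[h'^2E\{m(a)\mid X'\}]$, which gives the second term. Finally, with $\Delta=\sum_j(1-z_j)$, we have $\omega\le2E_\xi2^{-N}\le2e^{-\Delta/2}$. Hence $\omega\Delta\le4/e<3/2$. □

### 2.3. Interactions retained by additive scores

**Theorem 1.** *Every statistic $T$ satisfies $L(T)\le5pA(T)$. In particular, $L(S_d)\le5p\lambda_{d+1}$.*

**Proof of Theorem 1.** Put

$$U=E(\Phi\mid T),\qquad V=\Phi-U,\qquad Z^t=U+tV,\quad 0\le t\le1. \tag{3}$$

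Then $Z_j^t\in\mathcal C_j$ and $[V_j]^2\le[V]^2=A(T)$. Apply Lemma 2 with $Z=Z^t$. Its first term is at most $pA(T)$ by Lemma 1(b). Since $\sum_ja_j=\langle V,Z'\rangle$ and $\|Z_j'\|\le1$,

$$E\Big\{\Big(\sum_ja_j\Big)^2\Bigm| X'\Big\}\le pA(T),\qquad E(a_j^2\mid X')\le A(T).$$

So $[D(Z^t,V)]^2\le5pA(T)$. Now

$$\Phi^\otimes-\otimes_jU_j=\int_0^1D(Z^t,V)\,dt,$$

and $\otimes_jU_j$ is a function of $T$. Minkowski's inequality and the least-squares property of conditional expectation give the first assertion. The second follows from (1). □

Bounding the $p$ terms of $D$ separately would give $p^2A(T)$, and without nonnegativity that order cannot be improved. To see this, use the linear kernel on the unit sphere and let

$$X^j=\sigma_j\big(cu+\sqrt{1-c^2}\,\xi_j\big).$$

Here $u$ is a unit vector, the $\sigma_j$ are uniform signs, $c$ is uniform on $\{1,1-1/p\}$, and the $\xi_j$ are uniform on the unit sphere of a $4p^2$-dimensional subspace orthogonal to $u$, all independent. For $T=(\sigma_1,\dots,\sigma_p)$, the residuals $V_j$ are uncorrelated and $A(T)=1/(4p^2)$. Yet $f(x)=\prod_j\langle x^j,u\rangle$ gives $L(T)\ge(1-e^{-1})^2/4$.

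### 2.4. Comparison of eigenvalues

Continuity and nonnegativity imply $\|E\Phi_j\|^2=E\kappa_j(X^j,X'^j)>0$. In this subsection let $e_j=E\Phi_j/\|E\Phi_j\|$ and $e=\otimes_je_j$. The next theorem shows that at most one product-kernel component can have much larger variance than the leading additive component, and that such a component is close to $\pm e$.

**Theorem 2.** *For all $p$ and $d$,*

$$\nu_2+\dots+\nu_{d+1}\le6(\lambda_1+\dots+\lambda_d).$$

*Moreover, a leading unit eigenfunction $f^{(1)}$ of $\Sigma^\otimes$ satisfies $\nu_1(1-\langle f^{(1)},e\rangle^2)\le6\lambda_1$.*

**Proof of Theorem 2.** Write $\Phi_j=c_je_j+\Psi_j$ with $\Psi_j\perp e_j$. Then $c_j\in[0,1]$ and $s_j:=\|\Psi_j\|^2=1-c_j^2$. Since $\Psi=\oplus\Psi_j$ is a fixed orthogonal projection of $\Phi-E\Phi$, we have $[\Psi]_d^2\le\lambda_1+\dots+\lambda_d$.

Let $W=\Phi^\otimes-(\prod_jc_j)e$, the projection of $\Phi^\otimes$ on $e^\perp$. By the fundamental theorem of calculus,

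$$\langle W,W'\rangle=\sum_j\langle\Psi_j,\Psi_j'\rangle\int_0^1\prod_{l\ne j}\big(c_lc_l'+t\langle\Psi_l,\Psi_l'\rangle\big)\,dt .$$

Define $\Lambda\in L_2([0,1];\mathfrak M^\otimes)$ by $\Lambda(t)=\otimes_l(c_le_l+\sqrt t\,\Psi_l)$. Obtain $\Lambda_j$ by replacing the $j$th factor with $e_j$. The display shows that $[W]_d=[\oplus_j(\Psi_j\otimes\Lambda_j)]_d$.

We have $\|\Lambda\|\le1$. Because $(1-c_j)^2+ts_j\le2s_j$,

$$\sum_j\|\Lambda_j-\Lambda\|^2\le2\int_0^1\sum_js_j\prod_{l\ne j}(c_l^2+ts_l)\,dt=2\Big(1-\prod_lc_l^2\Big)\le2 .$$

Splitting $\Lambda_j=\Lambda+(\Lambda_j-\Lambda)$ and applying Lemma 1 gives $[W]_d\le(1+\sqrt2)[\Psi]_d$, and $(1+\sqrt2)^2<6$.

The compression of $\Sigma^\otimes$ to $e^\perp$ is the covariance operator of $W$, so it is at most $E(W\otimes W)$. Its $k$th eigenvalue is at least $\nu_{k+1}$ by interlacing, which proves the first assertion. Compressing the inequality $\nu_1f^{(1)}\otimes f^{(1)}\le\Sigma^\otimes$ proves the second. □

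The next section gives, for every $p\ge2$, a distribution with $\lambda_1<1/p$ and $\nu_1\ge10^{-4}$. So $\nu_1$ cannot be included in the sum.

## 3. Lower bounds

In this section the spaces $\mathscr H_j$ are infinite-dimensional and the kernels are Gaussian, with arbitrary fixed $\gamma_j>0$. For $1\le\tau\le p$, let $\mathcal P_\tau$ be the class of distributions such that $\operatorname{tr}\Sigma\le\tau$ and $\kappa_j\ge1/4$ on $\mathcal X_j\times\mathcal X_j$ for every $j$.

Write $c_j(x)=\kappa_j(x^j,0)$ and $\kappa^+=\sum_j\kappa_j$. If $x^j\perp y^j$, then $\kappa_j(x^j,y^j)=c_j(x)c_j(y)$. We first show how to hide a subpopulation from the leading scores.

**Lemma 3.** *Let $Q$ be finitely supported, with leading additive eigenvalue $\lambda_1(Q)$. Suppose that, on its support,*

1. *$\sum_jc_j(x)$ and $\int\kappa^+(x,y)\,Q(dy)$ are constant;*
2. *$\sum_j\{1-c_j(x)\}\le1/2$ and every $\kappa_j$ is at least $1/4$.*

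*If $0<\epsilon\le1/2$ and $\epsilon\lambda_1(Q)<3\tau/(16d)$, there is a finitely supported $P\in\mathcal P_\tau$ under which*

$$L(S_d,R)\ge\epsilon\,E_Q\operatorname{var}_Q\{f(X)\mid R\}$$

*for every statistic $R$ and every $f$ with $\|f\|_{\mathfrak M^\otimes}\le1$.*

**Proof of Lemma 3.** Put $b=1-\tau/(2p)\in[1/2,1)$. Choose $y_0,\dots,y_d$ with $c_j(y_i)=b$ for all $i,j$, such that their $j$th components are orthogonal to one another and to those of the atoms of $Q$. Let

$$P=\epsilon Q+\frac{1-\epsilon}{d+1}\sum_{i=0}^d\delta_{y_i}.$$

The kernels are at least $1/4$ on the support, and

$$\operatorname{tr}\Sigma\le E\|\Phi(X)-\Phi(0)\|^2=2E\sum_j\{1-c_j(X)\}\le\tau .$$

So $P\in\mathcal P_\tau$.

Let $s=p(1-b^2)\ge3\tau/4$. Consider the $d$-dimensional space of elements $\phi=\sum_i\beta_i\Phi(y_i)$ with $\sum_i\beta_i=0$. Such a $\phi$ vanishes on the support of $Q$, and satisfies $\phi(y_i)=s\beta_i$ and $\|\phi\|^2=s\sum_i\beta_i^2$. The min–max principle gives

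$$\lambda_d\ge\frac{(1-\epsilon)s}{d+1}\ge\frac{3\tau}{16d}.$$

Let $\mathfrak N$ be spanned by the differences $\Phi(x)-\Phi(\tilde x)$ between atoms of $Q$. By condition 1, every $\phi\in\mathfrak N$ vanishes at each $y_i$ and has $E_Q\phi=0$. Hence

$$\Sigma\phi=\epsilon E_Q\{\phi(X)\Phi(X)\}\in\mathfrak N .$$

Thus $\mathfrak N$ is invariant under $\Sigma$, and the eigenvalues on it are at most $\epsilon\lambda_1(Q)<\lambda_d$. The first $d$ eigenfunctions are therefore orthogonal to $\mathfrak N$, which means that $S_d$ is constant on the support of $Q$. On that support, any predictor based on $(S_d,R)$ is a function of $R$ alone. □

**Theorem 3.** *Let $1\le\tau\le p$, and let $d$ and $M$ be positive integers.*

*(a) If $p\ge2$, there is a $P\in\mathcal P_\tau$ under which every statistic $R$ with at most $M$ values satisfies*

$$L(S_d,R)\ge10^{-5}M^{-2}\min(1,p\tau/d).$$

*(b) If $d\ge\tau$ and $\log M\le d/(2\tau)$, there is a $P\in\mathcal P_\tau$ under which every such $R$ satisfies $L(S_d,R)\ge\tau/(40d)$.*

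**Proof of Theorem 3.** (a) We keep $\sum_jc_j$ fixed while $\prod_jc_j$ varies. For $m\in\{1,\dots,2M\}$, let $u_m=\sqrt{m/(32M)}\le1/4$. For each $i$ modulo $p$, choose an atom $x_{im}$ with

$$c_i(x_{im})=\tfrac34+u_m,\qquad c_{i+1}(x_{im})=\tfrac34-u_m,\qquad c_j(x_{im})=1\ \text{ otherwise}.$$

Take the components of distinct atoms to be orthogonal. On these atoms,

$$\kappa^+(x,y)=\sum_jc_j(x)c_j(y)+s(x)1\{x=y\},\qquad s(x_{im})=\tfrac78-2u_m^2\in[\tfrac34,\tfrac78].$$

Let $Q\{x\}=w/s(x)$. There are $2Mp$ atoms, so the normalizing constant satisfies $w\le7/(16p)$.

We have $\sum_j(1-c_j)=1/2$, and cyclic symmetry gives $E_Q(1-c_j)=1/(2p)$. Hence

$$\int\kappa^+(x,y)\,Q(dy)=\Big(1-\frac1{2p}\Big)\Big(p-\frac12\Big)+w,$$

and both conditions of Lemma 3 hold. If $E_Qh=0$ and $E_Qh^2=1$, the Cauchy–Schwarz inequality gives

$$\|E_Q(h\Phi)\|^2=\sum_j\big(E_Q\{h(1-c_j)\}\big)^2+w\le\frac1{2p}E_Q\Big\{h^2\sum_j(1-c_j)\Big\}+w\le\frac{11}{16p}.$$

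So $\lambda_1(Q)<1/p$, and we may take $\epsilon=\min\{1/2,3p\tau/(16d)\}$.

The unit-norm function $f=\kappa(\cdot,0)$ equals $9/16-m/(32M)$ at $x_{im}$. Each of these $2M$ values has $Q$-probability at least $3/(7M)$. For a predictor with $M$ values, at least $M$ of them lie at distance $1/(64M)$ or more from its range. Therefore

$$E_Q\operatorname{var}_Q\{f(X)\mid R\}\ge\tfrac37(64M)^{-2}>10^{-4}M^{-2}.$$

Lemma 3 proves (a). For $M=1$, the distribution $Q$ is the example announced after Theorem 2.

(b) Let $k=\lceil2d/\tau\rceil\le3d/\tau$, and let $g_1,\dots,g_k$ be orthonormal in $\mathscr H_1$. Under $Q$, let $X^j=0$ for $j>1$ and

$$X^1=(4k\gamma_1)^{-1/2}\sum_i\sigma_ig_i,$$

with independent uniform signs $\sigma_i$. Then $c_1=e^{-1/4}$ and

$$\kappa_1(X^1,X'^1)=\prod_i(1-\alpha+\alpha\sigma_i\sigma_i')\ge e^{-1},\qquad\alpha=\frac{1-e^{-1/k}}2<\frac1{2k}.$$

The products of $l$ distinct signs are eigenfunctions of this kernel, with eigenvalue $\alpha^l(1-\alpha)^{k-l}$. Centering removes $l=0$, so $\lambda_1(Q)\le\alpha<\tau/(4d)$. Lemma 3 applies with $\epsilon=1/2$.

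Let $f_i(x)=\sqrt{2\gamma_1}\langle x^1,g_i\rangle\kappa(x,0)$. Expanding the exponential shows that $\kappa(x,y)-f_i(x)f_i(y)$ is positive definite, so $\|f_i\|\le1$. Under $Q$, we have $f_i(X)=e^{-1/4}\sigma_i/\sqrt{2k}$.

Write $I$ for mutual information. Pinsker's inequality and the independence of the signs give

$$\sum_iE_Q\{E_Q(\sigma_i\mid R)^2\}\le2\sum_iI(\sigma_i;R)\le2\log M\le k/2 .$$

Some $i$ therefore has $E_Q\operatorname{var}_Q(\sigma_i\mid R)\ge1/2$. Thus $L(S_d,R)\ge e^{-1/2}/(8k)\ge\tau/(40d)$. □

**Corollary 1.** *In the setting of this section, for all $d\ge1$ and $1\le\tau\le p$,*

$$10^{-5}\min(1,p\tau/d)\le\sup_{P:\ \operatorname{tr}\Sigma\le\tau}L(S_d)\le5\min(1,p\tau/d).$$

*In particular, the supremum over all distributions has order $\min(1,p^2/d)$. For the first $d$ product-kernel scores, each of these suprema lies between $1/(40d)$ and $1/d$.*

**Proof of Corollary 1.** The upper bounds follow from Theorem 1 and Section 2.1. The additive lower bound is Theorem 3 with $M=1$, using part (b) when $p=1$. For the product kernel, give $X^1$ the distribution in part (b) with $p=\tau=1$, and set the other components to zero. The product-kernel scores are then those of $\kappa_1$. □

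## 4. NAFPCA with one additional score

The hidden feature in Theorem 3(a) is a function of the distance from $X$ to a fixed point. We now show that one such distance suffices in general, provided the point may depend on the scores. We return to general kernels and add an assumption.

**Assumption 2.** There is a $\kappa_0\in(0,1]$ such that $\kappa_j\ge\kappa_0$ on $\mathcal X_j\times\mathcal X_j$ for every $j$.

For Gaussian kernels, this bounds the diameter of each $\mathcal X_j$ relative to its own bandwidth. The product kernel may still be exponentially small in $p$. Below, $C$ denotes constants depending only on $\kappa_0$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let $\lambda\in(0,1/2]$ satisfy $\lambda\ge\lambda_{d+1}$, and put $\ell=\log_2(1/\lambda)$. There is a finite-valued measurable map $y:\mathbb R^d\to\mathcal X$, depending on $P$, such that $q=-\log\kappa\{X,y(S_d)\}$ satisfies*

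$$L(S_d,q)\le C\lambda\ell^4 .$$

*For every integer $M\ge1$, some function $R$ of $(S_d,q)$ with at most $M$ values satisfies*

$$L(S_d,R)\le C\{\lambda\ell^4+\ell^9M^{-2}\min(1,p\lambda)\}.$$

For Gaussian kernels, $q=\sum_j\gamma_j\|X^j-y^j(S_d)\|^2$. This is a reconstruction error, analogous to the residual statistic used with linear PCA in process control [8]. We first treat a fixed reconstruction.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold. Fix $y\in\mathcal X$ and $B\ge1$, and let $q=-\log\kappa(X,y)$. Suppose $A(T)\le\lambda$. Let the event $F$ and the variable $\bar q$ be determined by $T$, with $q\le\bar q\le B$ on $F$. Then*

$$[1_F\{\Phi^\otimes-E(\Phi^\otimes\mid T)\}]\le11\kappa_0^{-2}\sqrt{B\lambda}+\big(E\{1_F(\bar q-q)^2\}\big)^{1/2}.$$

**Proof of Lemma 4.** Use the notation (3), and put

$$e_j=\Phi_j(y),\qquad v_j=\langle V_j,e_j\rangle,\qquad c_j^t=\langle Z_j^t,e_j\rangle\in[\kappa_0,1],\qquad Y_j^t=Z_j^t/c_j^t.$$

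On $F$, convexity and Jensen's inequality give

$$\sum_j(1-c_j^t)\le-\sum_j\log c_j^t\le tq+(1-t)E(q\mid T)\le\bar q\le B. \tag{4}$$

Hence $\theta_t=1_Fe^{-\bar q}/\prod_jc_j^t$ lies in $[0,1]$. Differentiating $\theta_t\otimes_jZ_j^t$ in $t$ yields

$$1_F\Phi^\otimes-\theta_0\otimes_jU_j=(1_F-\theta_1)\Phi^\otimes+\int_0^1\theta_tD(Z^t,\tilde V^t)\,dt,\qquad\tilde V_j^t=1_F(V_j-v_jY_j^t).$$

The element subtracted on the left is a function of $T$, and $0\le1_F-\theta_1\le1_F(\bar q-q)$. It therefore suffices to prove $[D(Z^t,\tilde V^t)]^2\le121B\lambda/\kappa_0^4$.

Fix $t$ and omit it. Off $F$, redefine $Z_j=Y_j=e_j$ and $c_j=1$, which does not change $D(Z,\tilde V)$. We have $\|Z_j-e_j\|^2\le2(1-c_j)$ and $\|Y_j-e_j\|^2\le(1-c_j^2)/c_j^2$. So, by (4),

$$\sum_j\|Z_j-e_j\|^2\le2B,\qquad\sum_j\|Y_j-e_j\|^2\le2B/\kappa_0^2,\qquad\|Y_j-e_j\|\le1/\kappa_0 .$$

Write $\tilde V_j=1_F\{(V_j-v_je_j)-v_j(Y_j-e_j)\}$. The first bracket is a fixed orthogonal projection of $V_j$, so Lemma 1 gives

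$$[\tilde V_j]\le2\sqrt\lambda/\kappa_0,\qquad[\tilde V]\le\sqrt\lambda+\sqrt{2B\lambda}/\kappa_0 .$$

We now bound the terms in Lemma 2. Let $\Lambda=\otimes_lZ_l$, and obtain $\Lambda_j$ by replacing $Z_j$ with $e_j$. Then $\sum_j\|\Lambda_j-\Lambda\|^2\le2B$, and Lemma 1 gives

$$[\oplus_j(\tilde V_j\otimes Z_{-j})]^2=[\oplus_j(\tilde V_j\otimes\Lambda_j)]^2\le\big([\tilde V]+\sqrt{2B}\max_j[\tilde V_j]\big)^2\le28B\lambda/\kappa_0^2 .$$

Since $\tilde V_j\perp e_j$, we have $a_j=\langle\tilde V_j,w_j\rangle$ with $w_j=Z_j'-e_j$. Thus $E(\sum_ja_j^2\mid X')\le8B\lambda/\kappa_0^2$. Moreover,

$$\sum_ja_j=1_F\langle V,g\rangle-1_F\sum_jv_j\langle Y_j-Y_j',w_j\rangle,\qquad g_j=w_j-\langle Y_j',w_j\rangle e_j .$$

Here $g$ depends only on $X'$ and $\|g\|^2\le8B/\kappa_0^2$. The first term therefore has conditional second moment at most $8B\lambda/\kappa_0^2$. For the second term, note that

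$$\|Y_j-Y_j'\|^2\le4\|Z_j-Z_j'\|^2/\kappa_0^4\le8(1-z_j)/\kappa_0^4.$$

The Cauchy–Schwarz inequality and $\omega\sum_j(1-z_j)\le3/2$ then give

$$\omega\Big(\sum_jv_j\langle Y_j-Y_j',w_j\rangle\Big)^2\le12\kappa_0^{-4}\sum_jv_j^2\|w_j\|^2 .$$

The right side has conditional mean at most $24B\lambda/\kappa_0^4$. Altogether, Lemma 2 gives the constant $28+2(8+24)+3\cdot8=116<121$. □

**Proof of Theorem 4.** *Step 1: points with little mass nearby.* For $x,x'\in\mathcal X$, let $\rho(x,x')=\|\Phi(x)-\Phi(x')\|$. Since $\rho^2=2\sum_j(1-\kappa_j)$,

$$\rho^2/2\le-\log\kappa\le\rho^2/(2\kappa_0). \tag{5}$$

Let $G(x)$ be the projection of $\Phi(x)-E\Phi$ on the orthogonal complement of the first $d$ eigenfunctions. Then $[G]^2\le\lambda$ and

$$\rho(x,x')^2=\|S_d(x)-S_d(x')\|^2+\|G(x)-G(x')\|^2. \tag{6}$$

Put $r=\sqrt{2\ell}$, so that $\kappa\le\lambda$ whenever $\rho\ge r$. Call $x\in\mathcal X$ *heavy* if $P\{\rho(X,x)\le r\}>\lambda$. If $x$ is not heavy, then $E\kappa(x,X)\le2\lambda$. So every $h$ vanishing at the heavy points satisfies

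$$\|E(h\Phi^\otimes)\|^2=E\{hh'\kappa(X,X')\}\le E\{h^2\kappa(X,X')\}\le2\lambda Eh^2. \tag{7}$$

If there are no heavy points, (2) and (7) finish the proof.

Every heavy $x$ has $\|G(x)\|\le r+1$. Otherwise the component of $G(X)$ along $G(x)$ would exceed $1$ with probability greater than $\lambda$, contradicting $[G]^2\le\lambda$.

*Step 2: the reconstruction.* Choose a maximal family of heavy points $y_1,\dots,y_N$ whose scores are pairwise more than $2r$ apart. Their $\rho$-balls of radius $r$ are disjoint, so $N<1/\lambda$. Join two of these points when their scores are within $5r$.

We partition this graph by the ball-growing method of [2,9]. Start with all uncolored vertices in a pool. Around any vertex of the pool, grow balls $\mathcal B_k$ in the graph induced by the pool, stopping at the first $k$ with $|\mathcal B_{k+1}|<2|\mathcal B_k|$. Then $2^k\le N$, so $k\le\ell$. Make $\mathcal B_k$ a cluster with that vertex as center, give it the current color, and remove $\mathcal B_{k+1}$ from the pool. Repeat until the pool is empty, and then start a new color.

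Each color covers more than half of the remaining vertices, so at most $\ell+1$ colors are used. Distinct clusters of one color are not adjacent.

If $s\in\mathbb R^d$ is within $2r$ of some $S_d(y_i)$, assign $s$ to the cluster of the first such $y_i$, and let $y(s)$ be its center. Otherwise leave $s$ unassigned and put $y(s)=y_1$. By maximality, the score of every heavy $x$ is assigned, and (6) gives

$$\rho\{x,y(S_d(x))\}^2\le(2r+5r\ell)^2+(2r+2)^2\le130\ell^3 .$$

Let $B=65\ell^3/\kappa_0$. For a cluster $K$, let $F_K$ be the event that $S_d$ is assigned to $K$ and $q\le B$. By (5), the complement $F_*$ of these events contains no heavy point. If $K\ne K'$ have the same color, then scores on $F_K$ and $F_{K'}$ are more than $5r-4r=r$ apart. Hence $\kappa\le\lambda$ on $F_K\times F_{K'}$.

*Step 3: combining the clusters.* Suppose $T$ determines $S_d$, the events $F_K$, and a variable $\bar q$ with $q\le\bar q\le B$ off $F_*$. Then $A(T)\le\lambda$. Put

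$$\eta^2=\max_KE\{1_{F_K}(\bar q-q)^2\},\qquad\beta=(11\kappa_0^{-2}\sqrt{B\lambda}+\eta)^2 .$$

If $E(h\mid T)=0$, Lemma 4 gives $\|E(h1_{F_K}\Phi^\otimes)\|^2\le\beta E(h^21_{F_K})$. Let $F$ be the union of the $F_K$ of one color. The cross terms between its clusters total at most $\lambda\{E(|h|1_F)\}^2$, so

$$\|E(h1_F\Phi^\otimes)\|^2\le(\beta+\lambda)E(h^21_F).$$

By (7), the same holds for $F=F_*$. Summing over these at most $\ell+2$ sets, and using the Cauchy–Schwarz inequality and (2), we obtain

$$L(T)\le(\ell+2)(\beta+\lambda)\le C(\lambda\ell^4+\ell\eta^2). \tag{8}$$

The choice $T=(S_d,q)$ and $\bar q=q$ proves the first assertion.

*Step 4: rounding.* The statistic $T_0=(S_d,1_{F_*})$ determines every $F_K$. Fix $K$, with center $y_K$, and put

$$c_j=\kappa_j(X^j,y_K^j),\qquad u_j=E(c_j\mid T_0),\qquad v_j=c_j-u_j.$$

On $F_K$, define $m=-\sum_j\log u_j$. Jensen's inequality gives $0\le m\le B$. By the mean value theorem, on $F_K$,

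$$m-q=\sum_jv_j(1+b_j),\qquad0\le b_j\le\{1-\min(c_j,u_j)\}/\kappa_0 .$$

Thus $\sum_jb_j^2\le(q+m)/\kappa_0^2\le2B/\kappa_0^2$. Since $A(T_0)\le\lambda$, both $E(\sum_jv_j)^2$ and $E\sum_jv_j^2$ are at most $p\lambda$. Consequently,

$$E\{1_{F_K}(q-m)^2\}\le\min(B^2,6Bp\lambda/\kappa_0^2)\le C\ell^6\min(1,p\lambda). \tag{9}$$

Let $J=\log(B/\sqrt\lambda)$, so that $4<J\le C\ell$. If $M<4J$, a constant $R$ suffices, because $L(S_d)\le5\min(1,p\lambda)$ by Theorem 1.

Otherwise put $k_0=\lfloor M/2\rfloor-2\ge M/4$ and $\delta=e^{J/k_0}-1\le8J/M$. Off $F_*$, let $R$ be $q-m$ rounded upward to the grid

$$\{0\}\cup\{\pm\sqrt\lambda(1+\delta)^k:0\le k\le k_0\},$$

whose endpoints are $\pm B$. On $F_*$, give $R$ one further value. Then $R$ has at most $2k_0+4\le M$ values, and $(S_d,R)$ determines $T_0$ and $\bar q=\min(B,m+R)$. Off $F_*$,

$$0\le\bar q-q\le\sqrt\lambda+\delta|q-m|.$$

By (9), $\eta^2\le2\lambda+C\ell^8M^{-2}\min(1,p\lambda)$. Substitution in (8) completes the proof. □

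Combining Theorem 3 with Theorem 4 at $\lambda=\tau/d$ shows that, in the worst case, rounding this reconstruction error is optimal among all additional statistics up to logarithmic factors.

**Corollary 2.** *In the setting of Section 3, suppose $d\ge2\tau$ and $\log M\le d/(2\tau)$. Put $\psi=\tau/d+M^{-2}\min(1,p\tau/d)$. There are absolute constants $c,C>0$ such that*

$$c\,\psi\le\sup_{P\in\mathcal P_\tau}\ \inf_RL(S_d,R)\le C\psi\log^9(d/\tau),$$

*where the infimum is over statistics with at most $M$ values.*

## 5. Sample-level results

Theorem 1 holds for every statistic, so it also covers estimated scores. Let $\hat\Sigma$ be a positive semidefinite finite-rank estimator of $\Sigma$, computed from a sample independent of $X$. Let $\hat S_d$ be the scores of $X$ on its first $d$ eigenfunctions. The loss is evaluated conditionally on the sample.

**Corollary 3.** *Under Assumption 1,*

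$$L(\hat S_d)\le5p(\lambda_{d+1}+2\|\hat\Sigma-\Sigma\|).$$

*If $\hat\Sigma$ is the sample covariance operator of $n$ fully observed independent copies of $X$, then*

$$EL(\hat S_d)\le5p\big\{\lambda_{d+1}+5\sqrt{p\operatorname{tr}(\Sigma)/n}\big\}.$$

**Proof of Corollary 3.** Let $\Pi$ project on the orthogonal complement of the first $d$ estimated eigenfunctions. Linear prediction and Weyl's inequality give

$$A(\hat S_d)\le\|\Pi\Sigma\Pi\|\le\hat\lambda_{d+1}+\|\hat\Sigma-\Sigma\|\le\lambda_{d+1}+2\|\hat\Sigma-\Sigma\|,$$

and Theorem 1 proves the first assertion.

For the second, put $Y=\Phi-E\Phi$ and $\tau=E\|Y\|^2=\operatorname{tr}\Sigma\le p$. With $E_n$ denoting the sample average, $\hat\Sigma=E_n(Y\otimes Y)-E_nY\otimes E_nY$. Since $\|Y\|^2\le2p$, a second-moment bound in the Hilbert–Schmidt norm gives

$$E\|\hat\Sigma-\Sigma\|\le\sqrt{2p\tau/n}+\tau/n\le\tfrac52\sqrt{p\tau/n}.\qquad\square$$

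No gap between eigenvalues is needed, in contrast to the usual limit theory for individual eigenfunctions [7,13].

## 6. Conclusion

For Gaussian kernels, the additive scores of [13] retain interactions of all orders, at a worst-case cost of order $p^2$ in the number of scores. Under Assumption 2, one factor of $p$ can be exchanged for a logarithmic factor by reporting a single reconstruction error with the scores. Theorem 3(b) shows that the other factor persists even when the additional statistic has exponentially many values in $d/p$.

The lower bounds concern population scores and fixed bandwidths shared by the two methods. They do not cover the data-driven bandwidths of [13]. We have not optimized the constants, and we do not know whether the logarithmic factors in Theorem 4 can be removed.
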